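# The Limits of Assumption Dropping in Reactive Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Removing irrelevant assumptions often allows a synthesis task to be split into smaller ones. The criteria of Finkbeiner, Geier, and Passing drop an LTL assumption after inspecting only the assumptions and the variables of the guarantees. We determine the cost of making such a criterion exact, that is, of deciding whether dropping preserves realizability for all ω-regular guarantees over the given variables. For a single implication, the problem is 3EXPTIME-complete and thus provably harder than synthesis itself. With a further conjunct outside the implication, it is 4EXPTIME-complete if the two variable sets are nested, and undecidable in general. All three lower bounds also hold for LTL guarantees, and for assumptions that miss the known criteria by a single shared input. For a single implication with input-only assumptions, we identify the numbers of variables for which the third exponential occurs. Finally, we determine the exact worst-case growth of implementations when a variable-disjoint assumption is dropped.

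## 1 Introduction

Reactive synthesis constructs a system from a temporal specification. For LTL, the problem is 2EXPTIME-complete [2, 21], so it pays to simplify the specification first. Finkbeiner, Geier, and Passing [1] split it into parts with disjoint outputs. Since assumptions tend to connect otherwise independent guarantees, their optimized algorithms rely on *assumption dropping*. They replace

$$\psi_1\wedge((\varphi_1\wedge\varphi_2)\to\psi_2)\qquad\text{by}\qquad\psi_1\wedge(\varphi_1\to\psi_2)$$

if $\neg\varphi_2$ is unrealizable and $\varphi_2$ shares no variable with the rest of the formula. Lemma 5.2 of [1] justifies this for the *strict* format, in which $\psi_1$ is absent, and Lemma 6.1 for the general format.

These criteria use only the variable sets $U$ of $\psi_1$ and $W$ of $\psi_2$, never the guarantees themselves. They are sufficient but not necessary. We study the best possible criterion of this kind: call $\varphi_2$ *droppable* if the replacement preserves realizability for all ω-regular $\psi_1$ over $U$ and $\psi_2$ over $W$. For LTL assumptions, we prove the following.

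| Variable sets | Deciding droppability |
|---|---|
| $U=\emptyset$ (strict format), or $U=W$ | 3EXPTIME-complete (Theorem 4.1) |
| nested: $U\subseteq W$ or $W\subseteq U$ | 4EXPTIME-complete (Theorem 5.1) |
| unrestricted | undecidable (Theorem 5.2) |

The lower bounds persist if the guarantees range over LTL formulas. They also persist if $\varphi_2$ is a single input variable, and the only hypothesis of [1] that fails is that this variable occurs in $\varphi_1$. By the time hierarchy theorem, every sound criterion of this kind that runs in doubly exponential time is incomplete. This includes criteria that call a synthesis tool on polynomially many formulas of polynomial size.

For input-only assumptions in the strict format, we locate the difficulty precisely. Suppose that $k$ inputs occur in the assumptions but not in $W$, and that $W$ contains $m$ outputs. Droppability is 3EXPTIME-complete for all fixed $0<m<k$, and it is in 2EXPTIME otherwise. For $m\ge k$, a single synthesis call decides it.

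Even a variable-disjoint assumption cannot always be dropped for free. We show that the worst-case factor by which the smallest implementation grows equals the size of the smallest environment that satisfies the assumption. This factor can be doubly exponential.

**Related Work:** Filiot et al. [3] drop assumptions with an incomplete heuristic. Ehlers and Raman [4] detect superfluous assumptions of a fixed specification by repeating the realizability check. The search for weak assumptions [5, 6] also keeps the guarantee fixed. To our knowledge, droppability for all guarantees over given variables has not been classified before.

The closest notions are open implication [7] and alternating trace containment [8]. The former compares the implementations of two LTL formulas without hiding variables and is 2EXPTIME-complete. The latter is EXPTIME-complete for explicit systems. Droppability in the strict format is a form of it for games given in LTL. Our upper bounds use tree automata in the style of [8], together with the narrowing construction of [15].

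Triply exponential lower bounds are known for CTL* with two blocks of propositional quantifiers [9, 10]. An assumption is more restricted than a CTL* formula, since it states one property of all paths. Our reduction combines the error-guessing idea behind the hardness of tree automaton equivalence [11] with nested counters in the tradition of [12]. The other two reductions build on Reif's games with private moves [13] and on the incomparable observations of Pnueli and Rosner [14]. In our setting, however, both players observe everything, and we need an assumption that forces an unknown guarantee to act as a partially informed player (Lemma 5.1). The collapse for $m\ge k$ is analogous to the coincidence of good-for-trees and good-for-games automata [16]. Theorems 3.2 and 6.1 use the copycat strategy of game semantics [17].

## 2 Preliminaries

**Specifications.** Variables are divided into inputs $I$ and outputs $O$. A specification *over* $W$ is a set of infinite words over $2^{I\cup O}$ for which membership depends only on the variables in $W$. We identify LTL formulas with their languages and use logical connectives for both. A formula is *input-only* if it contains no output. It is a *safety* formula if every violating word has a prefix all of whose extensions violate it.

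**Implementations and Counterstrategies.** As in [1], the environment chooses the inputs of each step, and then the system chooses the outputs. Both know all earlier choices. The *plays* of a strategy are the words compatible with it. A specification is *realizable* if all plays of some system strategy satisfy it. A *counterstrategy* is an environment strategy all of whose plays violate it. An ω-regular specification is unrealizable if and only if it has a counterstrategy [18]. Unused variables do not affect realizability, since a strategy can simulate constant values for them.

**Automata.** An LTL formula of length $\ell$ translates into a deterministic parity automaton with $2^{2^{O(\ell)}}$ states, in time of the same order [22]. We use these facts about alternating parity tree automata with $q$ states, $D$ directions, and a fixed label alphabet [18, 19]:

- They are closed under conjunction, and under complement by dualization, with linear growth.
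- They have equivalent nondeterministic parity automata with $2^{\mathrm{poly}(q)}$ states.
- This translation and the emptiness test take time $2^{\mathrm{poly}(q,D)}$ times a polynomial in the size of the transition table.
- Every nonempty language they define contains a regular tree.

All hardness results refer to polynomial-time reductions.

## 3 Exact Assumption Dropping

Whether an assumption matters depends on what it reveals as well as on what it excludes. Let the guarantee mention only an input $i_1$ and an output $o$. The assumptions $\Box(i_2\leftrightarrow i_1)$ and $\Box(i_2\leftrightarrow\bigcirc i_1)$ both permit every behavior of $i_1$. The first can be dropped, since the system can compute $i_2$ itself. The second cannot, since it makes $\Box(o\leftrightarrow\bigcirc i_1)$ realizable.

**Definition 3.1 (Droppability).** An *instance* consists of LTL formulas $\varphi_1,\varphi_2$ and variable sets $U,W$. Let $\varphi_{12}=\varphi_1\wedge\varphi_2$. Variables of $\varphi_{12}$ outside $U\cup W$ are *hidden*. For $\psi_1$ over $U$ and $\psi_2$ over $W$, write

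$$\Phi[\gamma]=\psi_1\wedge(\gamma\to\psi_2).$$

The pair $(\psi_1,\psi_2)$ is a *witness* if $\Phi[\varphi_{12}]$ is realizable and $\Phi[\varphi_1]$ has a counterstrategy. The assumption $\varphi_2$ is *droppable* if there is no ω-regular witness. It is *LTL-droppable* if no witness consists of LTL formulas.

Since $\Phi[\varphi_1]$ implies $\Phi[\varphi_{12}]$, a witness is the only way for equirealizability to fail. For $U=\emptyset$, the only realizable $\psi_1$ is $\mathit{true}$, which gives the strict format. Hidden variables are hidden from the guarantees, not from the players.

We first show that witnesses can be described by sets of finite words. For $P\subseteq(2^U)^*$, let $[P]$ contain the infinite words whose finite prefixes, restricted to $U$, all lie in $P$. Define $[Q]$ for $Q\subseteq(2^W)^*$ in the same way.

**Lemma 3.1.** *If there is a witness, then there is one of the form $([P],\neg[Q])$. If moreover $U=\emptyset$ and $\varphi_{12}$ is a safety formula, then there is an LTL witness.*

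*Proof.* Let $f$ realize $\Phi[\varphi_{12}]$, and let $e$ be a counterstrategy for $\Phi[\varphi_1]$. Let $P$ consist of the prefixes of plays of $f$, restricted to $U$. The plays of $f$ form a compact set. Hence every word in $[P]$ agrees on $U$ with one of them, and $[P]\subseteq\psi_1$.

The plays of $e$ that lie in $[P]$ also form a compact set, and they satisfy $\varphi_1\wedge\neg\psi_2$. Let $Q$ consist of their prefixes, restricted to $W$. Then $[Q]\subseteq\neg\psi_2$. Thus $f$ realizes $[P]\wedge(\varphi_{12}\to\neg[Q])$, and $e$ is a counterstrategy for $[P]\wedge(\varphi_1\to\neg[Q])$.

In the safety case, every play of $f$ has a prefix that refutes $\varphi_{12}$ or leaves $Q$. By König's lemma, this happens within some fixed number $K$ of steps. The property "$Q$ is left within $K$ steps" is expressible in LTL and implies $\neg[Q]$. It can therefore replace $\neg[Q]$. ∎

The pair $(P,Q)$ is a labeled tree, so we can search for it with tree automata.

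**Theorem 3.1.** *Droppability is in 3EXPTIME if $U=\emptyset$ or $U=W$. It is in 4EXPTIME if $U\subseteq W$ or $W\subseteq U$.*

*Proof.* Let $Y=U\cup W$. Label every node of $(2^Y)^*$ with two bits, which state whether its restrictions lie in $P$ and in $Q$.

For $\gamma\in\{\varphi_1,\varphi_{12}\}$, take a deterministic parity automaton with transition function $\delta$. We build an alternating tree automaton with states $(q,r)$, where the flag $r$ records that $Q$ has been left. If the current $P$-bit is 0, its transition is $\mathit{true}$. Otherwise it updates $r$ to $r'$ and takes the transition

$$\bigvee_{i\in2^I}\ \bigwedge_{o\in2^O}\big((i\cup o)\cap Y,\ (\delta(q,i\cup o),r')\big).$$

A state has the priority of $q$ while the flag is off, and a rejecting priority afterwards. The acceptance game is the synthesis game for $[P]\wedge(\gamma\to\neg[Q])$, with the environment as the existential player.

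Let $\mathcal B$ be the conjunction of the automaton for $\varphi_1$ and the dual of the automaton for $\varphi_{12}$. It has doubly exponentially many states. By determinacy of parity games, it accepts the tree of $(P,Q)$ exactly if $([P],\neg[Q])$ is a witness.

For $U=W$, every labeled tree encodes a pair $(P,Q)$. For $U=\emptyset$, the same holds after fixing all $P$-bits to 1. An emptiness test takes triply exponential time, and a regular accepted tree yields an ω-regular witness. With Lemma 3.1, this proves the first claim.

For $U\subseteq W$, the $P$-bit may depend only on the restriction of the node to $U$. Make $\mathcal B$ nondeterministic, project away the $Q$-bit, and redirect every copy sent in direction $y$ to direction $y\cap U$. The result is an alternating automaton on $(2^U)^*$ with triply exponentially many states. It accepts $P$ exactly if a suitable $Q$ exists, and its emptiness is decidable in 4EXPTIME. If it is nonempty, choose a regular $P$. The suitable sets $Q$ then form a nonempty regular tree language, so $Q$ can be chosen regular too. The case $W\subseteq U$ is symmetric. ∎

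For input-only assumptions, there is a much simpler test. It asks whether the system can forge the hidden inputs on its own.

**Theorem 3.2.** *Let $\varphi_{12}$ be input-only with $k$ hidden inputs. Obtain $\widehat\varphi_{12}$ by replacing them with $k$ fresh outputs. If $\varphi_1\to\widehat\varphi_{12}$ is realizable, then $\varphi_2$ is droppable. Conversely, if $W$ contains at least $k$ outputs and $\varphi_2$ is LTL-droppable, then this formula is realizable.*

*Proof.* Let $\hat f$ realize $\varphi_1\to\widehat\varphi_{12}$, and let $f$ realize $\Phi[\varphi_{12}]$. Run $\hat f$ internally on the real inputs. Run $f$ on the inputs obtained by replacing the hidden ones with the outputs of $\hat f$, and emit the outputs of $f$. The play of $f$ agrees with the real play on $U\cup W$, so $\psi_1$ holds. If the real inputs satisfy $\varphi_1$, then the play of $f$ satisfies $\varphi_{12}$, so $\psi_2$ holds too. Thus $\Phi[\varphi_1]$ is realizable.

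For the converse, rename the fresh outputs to outputs in $W$, and take $\psi_1=\mathit{true}$ and $\psi_2=\widehat\varphi_{12}$. Copying the hidden inputs to these outputs realizes $\Phi[\varphi_{12}]$. Hence $\Phi[\varphi_1]$ is realizable. ∎

Our lower bounds compare two assumptions $\alpha$ and $\beta$. Every such comparison can be expressed by dropping one literal.

**Lemma 3.2.** *Let $z$ be an input that occurs neither in $\alpha,\beta$ nor in $U\cup W$. Let*

$$\varphi_1=(z\to\alpha)\wedge(\neg z\to\beta),\qquad\varphi_2=z.$$

*An ω-regular pair is a witness if and only if $\Phi[\alpha]$ is realizable and $\Phi[\beta]$ is not.*

*Proof.* The specification $\Phi[\alpha]$ implies $\Phi[\varphi_{12}]$, and fixing $z$ to true turns an implementation of the latter into one of the former. Since the system sees the first value of $z$ before it moves, $\Phi[\varphi_1]$ is realizable exactly if both $\Phi[\alpha]$ and $\Phi[\beta]$ are. ∎

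We call such instances *almost disjoint*. They satisfy all hypotheses of the criteria in [1], except that $\varphi_1$ and $\varphi_2$ share the input $z$.

## 4 Formulas in Strict Assume-Guarantee Format

A guarantee can dictate how the environment must react to the outputs in order to win, and thereby fix a tree of inputs. In this section, we construct an assumption that the environment can maintain on such a tree unless the tree encodes an accepting computation. The hidden inputs serve to point at an error.

### 4.1 Tiling Trees

A *tiling system* consists of a number $n$ in unary, a finite set $\Delta$ of tiles, an initial tile $t_0$, sets $\mathit{End},\mathit{Fin}\subseteq\Delta$, relations $\mathit{Hor},\mathit{Ver}\subseteq\Delta^2$, and maps $x,a,c:\Delta\to\{0,1\}$. Let $N=2^{2^n}$. A *run* is a sequence $t_0t_1\dots t_l$ such that

- $(t_i,t_{i+1})\in\mathit{Hor}$ and $(t_i,t_{i+N})\in\mathit{Ver}$ whenever these tiles exist,
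- $t_i\in\mathit{End}$ exactly if $i\equiv-1\pmod N$, and
- $t_i\in\mathit{Fin}$ exactly if $i=l$.

A *solution* is a finite tree of tiles whose branches are runs, and in which every inner node has two children, with different values of $x$. It is *uniform* if, across all branches, $c(t_i)$ is a function of $a(t_0)\dots a(t_i)$.

The following lemma restates two classical results in this form.

**Lemma 4.1.** *The existence of a solution is 3EXPTIME-hard. The existence of a uniform solution is 4EXPTIME-hard.*

*Proof.* Consider a deterministic machine $M$ with $N-3$ tape cells that receives a public bit, a private bit, and a reply in every step. A strategy computes the reply from the public bits so far. It wins if $M$ accepts for all sequences of public and private bits.

If $M$ ignores the private bits, this is alternation in doubly exponential space, so the existence of a winning strategy is 3EXPTIME-hard [20]. In general it is 4EXPTIME-hard, by Reif's argument [13]. The replies spell out the configurations of an alternating machine with triply exponential space, and the public bits resolve its universal choices. The private bits select a tape position. There, $M$ stores three adjacent symbols, counts to the same position in the next configuration, and checks the transition. The counter fits into doubly exponential space. A strategy does not know the selected position and must therefore be correct everywhere.

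Encode each step of $M$ by a row of $N$ tiles:

- The first tile starts the row.
- In the second, both $x$ and $a$ are the public bit.
- In the third, $x$ is the private bit and $c$ is the reply.
- Each remaining tile records these three bits, three adjacent symbols of the old configuration, and the resulting middle symbol of the new one.

All other values of $a$ and $c$ are 0. At all other positions, both values of $x$ are available and have no effect. The relation $\mathit{Hor}$ checks the row format, the initial configuration, and the consistency of the records within a row. The relation $\mathit{Ver}$ passes the new symbols to the next row. The set $\mathit{Fin}$ contains the last tiles of accepting rows, identified by a flag passed along the row.

By König's lemma, a winning strategy exists exactly if a uniform solution does. If $M$ ignores the private bits, every solution yields a winning strategy: follow $x=0$ everywhere except at public bits. ∎

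### 4.2 An Assumption that Points at Errors

Fix a tiling system and a number $m\ge1$. We use a set $Z$ of variables whose valuations, called *letters*, encode:

- a kind, which is *tile*, *bit*, *separator*, or *challenge*;
- a tile, an index below $2^n$, and an address bit $b$;
- a direction $d=(d_1,\dots,d_m)\in\{0,1\}^m$;
- flags $a$, $c$, and $\mathit{stop}$.

A *cell* consists of a tile letter, $2^n$ bit letters with indices $0,\dots,2^n-1$, and a separator. Its address bits, most significant first, form an *address* below $N$.

A nonempty finite word is *legal* if it is a prefix of a sequence of cells, possibly followed by a challenge, and obeys the following rules wherever the letters concerned are present.

1. The first letter is a tile letter for $t_0$, and the first address is 0. Consecutive tiles are related by $\mathit{Hor}$. A finished cell has its tile in $\mathit{End}$ exactly if its address is $N-1$.
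2. The letter after a tile or bit letter is a challenge exactly if it has $d_1=1$. The letter after a separator is a tile letter for some $t$ and has $d_1=x(t)$.
3. A tile letter for $t$ has $a=a(t)$ and $c=c(t)$. All other letters have $a=0$.
4. The flag $\mathit{stop}$ holds exactly at challenges and at separators of cells with a tile in $\mathit{Fin}$. No letter follows it.

A legal word is *terminal* if it ends with $\mathit{stop}$. It is *complete* if it is terminal and ends with a separator.

The hidden inputs are $h=(h_1,\dots,h_m)$ and $\mathit{mark}$. A finite word is *announced* if the direction $d$ of every letter after the first equals the value of $h$ one step earlier. A complete word is *accused* if exactly two of its letters are marked and one of the following holds.

- **(A1)** They are bit letters with the same index in consecutive cells, and they contradict incrementing modulo $N$. A bit must flip exactly if all later bits of the first cell are 1.
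- **(A2)** They are tile letters for $t_i$ and $t_j$ with $i<j$, exactly one of $t_i,\dots,t_{j-1}$ is in $\mathit{End}$, and $(t_i,t_j)\notin\mathit{Ver}$.

An accusation of type (A2) is honest only if the two cells have the same address. Challenges test this one bit at a time. The assumption $\alpha$ states that no prefix has one of the following forms.

- **(B1)** An announced terminal word that is not both complete and accused.
- **(B2)** A legal word consisting of an announced word $u$ and a challenge, such that:
  - exactly two letters of $u$ are marked, both are tile letters, and the second belongs to the last cell of $u$;
  - $u$ ends with a bit letter whose address bit differs from the one with the same index in the first marked cell.

This is a safety property, and it has an LTL formula of polynomial size. Both forms concern the prefix up to the first $\mathit{stop}$, to which temporal operators can be relativized with linear overhead. Legality and announcement relate only adjacent letters, letters of one cell, or consecutive tiles. The two marks are identified by $\mu_1=\mathit{mark}\wedge\bigcirc\Diamond\mathit{mark}$ and $\mu_2=\mathit{mark}\wedge\neg\mu_1$. With index variables $j_1,\dots,j_n$, the index comparison in (A1) is $\bigwedge_r(\Diamond(\mu_1\wedge j_r)\leftrightarrow\Diamond(\mu_2\wedge j_r))$. With $\mathit{last}(v)=\Diamond(v\wedge\bigcirc\mathit{challenge})$, the comparison in (B2) is

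$$\Diamond\Big(\mu_1\wedge\bigcirc\big(\mathit{bit}\ \mathcal U\ (\mathit{bit}\wedge\neg(b\leftrightarrow\mathit{last}(b))\wedge\textstyle\bigwedge_r(j_r\leftrightarrow\mathit{last}(j_r)))\big)\Big).$$

Let $O_0$ be a set of $m$ fresh outputs. A *tree* is a map $T:(2^{O_0})^*\to2^Z$. It gives the letter of each step as a function of the earlier outputs. The *word* of a node is the sequence of letters from the root to that node. The tree *admits* $\alpha$ if values of $h$ and $\mathit{mark}$ can be assigned to its nodes so that every infinite path satisfies $\alpha$.

**Lemma 4.2.** *If some tree $T$ does not admit $\alpha$, then the tiling system has a solution. If, across all paths of $T$, the value of $c$ is a function of the values of $a$ so far, then it has a uniform solution.*

*Proof.* The word of the root is legal, since otherwise $\alpha$ holds trivially. Call a node *open* if its word is legal and not terminal. Call an open node *defective* if two of its children have the same direction $d$ or some child has an illegal word.

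Suppose that there is a defective node, and take one of minimal depth. The children of each proper ancestor have distinct directions, so we can use $h$ to announce exactly the path to this node. At the node itself, announce a direction that no child has if there is one. Otherwise, its $2^m$ children have distinct directions, and we announce an illegal child. Mark nothing. No announced word is terminal, which excludes (B1), and the absence of marks excludes (B2). Thus $T$ admits $\alpha$, a contradiction.

Every open node therefore has exactly one child for each direction, and all these children have legal words. Starting at the root, follow direction $(0,\dots,0)$ after tile and bit letters. Follow both $(0,\dots,0)$ and $(1,0,\dots,0)$ after open separators. By rule 2, we obtain a tree of cells in which every inner cell has two children with different values of $x$.

This tree has no infinite branch, since announcing such a branch without marks would satisfy $\alpha$. Hence it is finite, and all its branches are complete words.

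If the addresses on a branch do not count up modulo $N$, announce the branch and mark an error of type (A1). The only announced terminal word is then complete and accused. Since no tile letter is marked, (B2) does not occur either. So all addresses are correct.

If $(t_i,t_{i+N})\notin\mathit{Ver}$ on a branch, announce the branch and mark these two tile letters. The branch is accused by (A2). The two addresses are equal, so (B2) does not occur. Again $T$ would admit $\alpha$.

All branches are therefore runs, and we have a solution. By rule 3, the values of $a$ up to the tile letter for $t_i$ are determined by $a(t_0)\dots a(t_i)$. This gives the claim on uniformity. ∎

**Lemma 4.3.** *If the tiling system has a solution, then there are a tree $T$ and a number $K$ such that no tree that agrees with $T$ on the first $K$ levels admits $\alpha$. If the solution is uniform, then $T$ can be chosen so that $c_s=\sigma(a_0\dots a_s)$ at every step $s$ of every path, for a function $\sigma$ that is 0 whenever $s\ge K$.*

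*Proof.* Identify $2^{O_0}$ with $\{0,1\}^m$, and let the direction $d$ of each non-root node be the last output on its path. Down to the terminal nodes, write out the cells of the solution with correct addresses, branching and placing challenges according to rule 2. Set $c=0$ outside tile letters. Let $K$ exceed the depth of all terminal nodes. The letters below terminal nodes are arbitrary.

Consider any assignment of $h$ and $\mathit{mark}$. Following the announcements leads to a terminal node. Unless (B1) occurs, its word is complete and accused. The addresses are correct, so the accusation has type (A2). The marked cells $i$ and $j$ lie in consecutive rows, and $j\ne i+N$ because the branch is a run. Their addresses thus differ at some index. Leaving the path by a challenge after this bit of cell $j$ yields (B2). The argument uses only the first $K$ levels.

Tile letters occur at the multiples of $2^n+2$. For a uniform solution, define $\sigma$ at these steps below $K$ by applying the function from the definition of uniformity to the values of $a$ at the tile steps so far. Let $\sigma$ be 0 in all remaining cases, and set $c$ according to $\sigma$ below the terminal nodes as well. ∎

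### 4.3 The Complexity of the Strict Format

If all variables in $Z$ are inputs, trees are exactly the environment strategies over $Z\cup O_0$. The two lemmas then give the first lower bound.

**Theorem 4.1.** *For $U=\emptyset$, and also for $U=W$, droppability is 3EXPTIME-complete and LTL-droppability is 3EXPTIME-hard. Hardness holds for input-only safety assumptions, both with $\varphi_1=\mathit{true}$ and for almost disjoint instances.*

*Proof.* Membership is Theorem 3.1. For hardness, let all variables in $Z$ be inputs, and take $W=Z\cup O_0$, $\varphi_1=\mathit{true}$, and $\varphi_2=\alpha$.

Suppose that the tiling system has no solution, and let $\Phi[\mathit{true}]=\psi_1\wedge\psi_2$ be unrealizable. A counterstrategy over $W$ is a tree, which admits $\alpha$ by Lemma 4.2. Adding the values of the hidden inputs gives a counterstrategy for $\Phi[\alpha]$. Hence $\alpha$ is droppable.

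Suppose that there is a solution, and take $T$ and $K$ from Lemma 4.3. Let $\psi_T$ be an LTL formula stating that, in one of the first $K$ steps, the letter differs from the one that $T$ prescribes for the earlier outputs. Then $T$ is a counterstrategy for $\psi_T$. A counterstrategy for $\alpha\to\psi_T$ would give a tree that agrees with $T$ on $K$ levels and admits $\alpha$. So $\alpha\to\psi_T$ is realizable, and $(\mathit{true},\psi_T)$ is an LTL witness.

Hardness follows from Lemma 4.1, since 3EXPTIME is closed under complement. Lemma 3.2 with $\beta=\mathit{true}$ makes the instance almost disjoint. ∎

By Lemma 3.1, LTL-droppability is thus 3EXPTIME-complete for safety assumptions in the strict format. The reduction also shows that the number of outputs required in Theorem 3.2 is sharp.

**Corollary 4.1.** *Fix $k$ and $m$. For $U=\emptyset$, input-only assumptions with $k$ hidden inputs, and $m$ outputs in $W$, droppability is 3EXPTIME-complete if $0<m<k$. Otherwise it is in 2EXPTIME.*

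*Proof.* The reduction with $\varphi_1=\mathit{true}$ uses $m+1$ hidden inputs, and more can be added in tautologies. For $m\ge k$, Theorem 3.2 gives one realizability check on a formula of linear size. For $m=0$, realizability is validity. Then $\varphi_2$ is droppable exactly if the projection of $\varphi_1$ to $W$ is contained in that of $\varphi_{12}$. This is an inclusion between Büchi automata of exponential size, which is decidable in exponential space. ∎

## 5 Formulas with an Additional Conjunct

The conjunct $\psi_1$ can prescribe the outputs in $U$ as a function of the inputs in $U$. It then acts as a player who sees nothing else. However, we cannot choose $\psi_1$, and a permissive $\psi_1$ leaves the system free to use its full information. We exclude this with an assumption that requires the environment to *predict* these outputs.

Let $C$ be the set of outputs in $U$, and let $\widehat C$ be a set of hidden inputs, one for each of them. A play *follows* a system strategy $\sigma$ over $U$ if its restriction to $U$ is a play of $\sigma$.

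**Lemma 5.1.** *Let $\beta$ imply $\Box(\widehat C=C)$. Let $\sigma$ be a strategy over $U$ that realizes $\psi_1$, and let $e$ be a counterstrategy for $\Phi[\beta]$. Every play of $e$ that follows $\sigma$ satisfies $\beta\wedge\neg\psi_2$. Every other play of $e$ violates $\psi_1$.*

*Proof.* A play of $e$ that follows $\sigma$ satisfies $\psi_1$ and violates $\Phi[\beta]$, which gives the first claim.

Now let a play of $e$ first deviate from $\sigma$ at step $s$. Its prefix up to the inputs of step $s$ extends to a play of $e$ that follows $\sigma$. That play satisfies $\beta$, so the value of $\widehat C$ at step $s$ is the one chosen by $\sigma$. The deviating play therefore violates $\beta$. Since it violates $\Phi[\beta]$, it violates $\psi_1$. ∎

### 5.1 Nested Variable Sets

We reuse the assumption $\alpha$ of Section 4.2, but hand the variable $c$ to the system. Lemma 5.1 then forces solutions to be uniform.

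**Theorem 5.1.** *Droppability is 4EXPTIME-complete on the class of instances with $U\subseteq W$ or $W\subseteq U$. Hardness holds for almost disjoint instances with safety assumptions, $U\subset W$, and $|U|=2$. It also holds for LTL-droppability.*

*Proof.* Membership is Theorem 3.1. For hardness, let $m=1$, let $c$ be an output, and let the other variables in $Z$ be inputs. Apply Lemma 3.2 to $\alpha$ and

$$\beta=\Box(\hat c\leftrightarrow c),\qquad U=\{a,c\},\qquad W=Z\cup O_0.$$

We show that an ω-regular witness yields a uniform solution, and that a uniform solution yields an LTL witness. The claim then follows from Lemma 4.1.

First, let $\Phi[\alpha]$ be realizable, and let $e$ be a counterstrategy for $\Phi[\beta]$ over $W\cup\{\hat c\}$. Then $\psi_1$ is realizable, say by a strategy $\sigma$ over $U$. The plays of $e$ that follow $\sigma$, indexed by their outputs in $O_0$, form a tree $T$. In this tree, $c$ is a function of the values of $a$ so far.

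Suppose that $T$ admits $\alpha$. Let the environment play $e$ and set $h$ and $\mathit{mark}$ as assigned to the current node of $T$. By Lemma 5.1, a play that does not follow $\sigma$ violates $\psi_1$. A play that follows $\sigma$ violates $\psi_2$, and it satisfies $\alpha$ because it is a path of $T$. This contradicts the realizability of $\Phi[\alpha]$. So $T$ does not admit $\alpha$, and Lemma 4.2 gives a uniform solution.

Next, let a uniform solution exist, and take $T$, $K$, and $\sigma$ from Lemma 4.3. Let $\psi_1$ state that $c$ follows $\sigma$. This is expressible in LTL, since $\sigma$ is constant from step $K$ on. Let $\psi_2=\psi_T$, as in the proof of Theorem 4.1.

The environment refutes $\Phi[\beta]$ by playing the inputs of $T$ and predicting the values of $\sigma$. A counterstrategy for $\Phi[\alpha]$, restricted to the plays that follow $\sigma$, would give a tree that agrees with $T$ on $K$ levels and admits $\alpha$. Hence $\Phi[\alpha]$ is realizable, and $(\psi_1,\psi_2)$ is a witness. ∎

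### 5.2 Disjoint Variable Sets

If $U$ and $W$ are disjoint, the two guarantees fix two strategies with unrelated information. An assumption can then question them separately and compare their answers.

**Theorem 5.2.** *Droppability and LTL-droppability are undecidable, even for almost disjoint instances with $U\cap W=\emptyset$.*

*Proof.* The Turing machines that accept the empty input and those that reject it are recursively inseparable. Given a machine, the usual encoding of configurations as rows yields tiles $\Delta$, an origin tile $t_0$, and relations $\mathit{Hor},\mathit{Ver}$ for tiling $\mathbb N^2$. We let an accepting configuration repeat forever and provide no tile for the rejecting state. If the machine rejects, there is no tiling. If it accepts, there are a tiling $\tau$ and a number $r$ with

$$\tau(x,y)=\tau(\min(x,r),\min(y,r))\quad\text{for all }x,y.\tag{1}$$

By adding unusable tiles, we assume that $|\Delta|$ is a power of two.

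*The instance.* Let $U=\{a\}\cup C$, where $a$ is an input and the outputs $C$ encode a tile. Let $W=\{o\}\cup B$, where $o$ is an output and the inputs $B$ encode a tile. The *query* for $p=(x,y)$ is the bit sequence $w_p=0^{x+1}10^y10^\omega$. A query on $a$ is answered by $C$, and a query on $o$ by $B$, one step after its second 1.

Answers $t$ for $p$ and $t'$ for $q$ are *in conflict* if one of the following holds:

- $p=q$ and $t\neq t'$;
- $p=q=(0,0)$ and $t\ne t_0$;
- $q=p+(1,0)$ and $(t,t')\notin\mathit{Hor}$;
- $q=p+(0,1)$ and $(t,t')\notin\mathit{Ver}$.

Let $\kappa$ state that $a$ and $o$ carry queries $w_p$ and $w_q$ whose answers are in conflict. This is expressible in LTL, because each case only requires the first and the second 1 on $o$ to occur zero or one step after those on $a$. With a hidden input $h$ and a hidden output $v$, apply Lemma 3.2 to

$$\alpha=\Box(o\leftrightarrow h)\to\kappa,\qquad\beta=\neg a\wedge\Box(\bigcirc a\leftrightarrow v)\wedge\Box(\widehat C=C).$$

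*The machine accepts.* A tile sequence *answers* a bit sequence by $\tau$ if it carries $\tau(x,y)$ right after a prefix $0^{x+1}10^y1$, and $t_0$ at all other steps. By (1), this involves finitely many cases and is expressible in LTL. Let $\psi_1$ state that $C$ answers $a$ by $\tau$. Let $\psi_2$ state that $B$ does not answer $o$ by $\tau$.

The environment refutes $\Phi[\beta]$ by setting $a$ as $\beta$ demands, predicting the correct values of $C$, and answering $o$ by $\tau$. The system realizes $\Phi[\alpha]$ by answering $a$ by $\tau$ and copying $h$ to $o$. Indeed, if $\psi_2$ fails, then both answers come from the tiling $\tau$, so $\kappa$ and hence $\alpha$ are false. Thus $(\psi_1,\psi_2)$ is an LTL witness.

*The machine rejects.* Suppose that there is an ω-regular witness. Let $\sigma$ realize $\psi_1$ over $U$, and let $e$ be a counterstrategy for $\Phi[\beta]$. Let $\tau_1(p)$ be the answer of $\sigma$ to $w_p$. Let $\tau_2(q)$ be the answer on $B$ in the play of $e$ in which $o$ carries $w_q$, $v$ is always false, and $C$ follows $\sigma$.

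There are $p$ and $q$ such that $\tau_1(p)$ and $\tau_2(q)$ are in conflict, since otherwise $\tau_1=\tau_2$ would be a tiling. We construct a counterstrategy for $\Phi[\alpha]$. It plays $w_q$ on $h$ and simulates two copies of $e$:

1. The first copy receives the real $o$, the value false for $v$, and values of $C$ that follow $\sigma$ within this copy. It supplies the real $B$.
2. The second copy receives the real $C$, the value false for $o$, and $w_p$ without its first bit on $v$. It supplies the real $a$.

The real play agrees with the first copy on $W$, so it violates $\psi_2$ by Lemma 5.1. It agrees with the second copy on $U$. If it does not follow $\sigma$, it violates $\psi_1$ by the same lemma.

If it follows $\sigma$, then the second copy satisfies $\beta$. Hence $a$ carries $w_p$, and the answer on $C$ is $\tau_1(p)$. Either $o$ differs from $h$ at some step, or $o$ carries $w_q$ and the answer on $B$ is $\tau_2(q)$. In both cases $\alpha$ holds.

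Every play thus violates $\Phi[\alpha]$, a contradiction. So the assumption is droppable. An algorithm for either problem would therefore separate the accepting machines from the rejecting ones. ∎

## 6 Size of the Implementations

We finally return to assumptions that the criteria of [1] do drop. Such an assumption has no influence on realizability, but the system may be able to delegate computation to the environment that maintains it.

Let $\mathrm{sys}(\varphi)$ be the least number of states of a Mealy machine that realizes $\varphi$. Let $\mathrm{env}(\gamma)$ be the least number of states of a Moore machine that is a counterstrategy for $\neg\gamma$.

**Theorem 6.1.** *Let $\gamma$ be an LTL formula such that $\neg\gamma$ is unrealizable. Every realizable LTL formula $\psi$ that shares no variable with $\gamma$ satisfies*

$$\mathrm{sys}(\psi)\le\mathrm{env}(\gamma)\cdot\mathrm{sys}(\gamma\to\psi).$$

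*Moreover, there is such a $\psi$ with $\mathrm{sys}(\gamma\to\psi)=1$ and $\mathrm{sys}(\psi)=\mathrm{env}(\gamma)$.*

*Proof.* The inequality follows from the construction in [1, Lemma 5.2]: run an implementation of $\gamma\to\psi$ in product with a counterstrategy for $\neg\gamma$ that supplies the inputs of $\gamma$.

For the second claim, let $I_\gamma$ and $O_\gamma$ be the inputs and outputs of $\gamma$. Take fresh outputs that encode a valuation $\hat\imath\in2^{I_\gamma}$, and fresh inputs that encode the table of a function $G:2^{I_\gamma}\to2^{O_\gamma}$. Obtain $\psi$ from $\gamma$ by substituting $\hat\imath$ for its inputs and $G(\hat\imath)$ for its outputs. Given the current valuation $i$ of $I_\gamma$, set $\hat\imath=i$ and assign $G(i)$ to $O_\gamma$. Then $\gamma$ and $\psi$ have the same truth value on every play, so this one-state machine realizes $\gamma\to\psi$. In particular, $\mathrm{sys}(\psi)\le\mathrm{env}(\gamma)$.

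Now consider any Mealy machine for $\psi$. We claim that each state $s$ has a valuation $i_s$ with the following property: for every $o\in2^{O_\gamma}$, there is a table $G_{s,o}$ with $G_{s,o}(i_s)=o$ to which $s$ responds with $i_s$. Otherwise, choose for each $i$ a valuation $o_i$ for which no such table exists. The response of $s$ to the table $i\mapsto o_i$ then gives a contradiction.

Define a Moore machine on the same states. In state $s$ it emits $i_s$, and on reading $o$ it moves as the Mealy machine does on $G_{s,o}$. Each of its plays is the sequence of pairs $(\hat\imath,G(\hat\imath))$ of a play of the Mealy machine, and therefore satisfies $\gamma$. Hence $\mathrm{env}(\gamma)\le\mathrm{sys}(\psi)$. ∎

Smallest strategies for LTL can be doubly exponential [21]. Dropping a variable-disjoint assumption can therefore increase the number of states needed from one to doubly exponentially many in the length of that assumption.

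## 7 Conclusion

We have determined how far assumption dropping can be improved when only the variables of the guarantees are known. For ω-regular guarantees, an exact criterion costs one exponential more than LTL synthesis in the strict format. With an additional conjunct, it costs two more for nested variable sets and is not computable in general. One input shared between the dropped and the retained assumption suffices for all three lower bounds. For input-only assumptions, Theorem 3.2 gives a sound test with one synthesis call, which is exact when the guarantee of the implication has enough outputs.

If the guarantees range only over LTL formulas, all lower bounds remain valid. Of the upper bounds in Theorem 3.1, however, we have transferred only the one for safety assumptions in the strict format. We leave open whether LTL-droppability is decidable for arbitrary assumptions in the strict and nested cases.
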